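# Depot lifting for the Multi-depot Multiple TSP: worst-case lower bounds

Claude

*Autonomous unpublished manuscript*

**Abstract** Depot lifting, as studied by Benavent and Martínez, turns a valid inequality for the Multi-Depot Multiple Traveling Salesman Problem (MDMTSP) with few depots into one for many depots. We study the relaxation that contains every valid inequality lifted from at most $k$ depots, together with all T-comb inequalities. For $k\ge2$ it includes all the inequalities of those authors, among them the ones derived from arbitrary TSP facets. We prove that for every $\varepsilon>0$ there are a constant $\alpha>0$ and metric instances, with an arbitrarily large number $p$ of depots, whose optimal cost is at least $16/15-\varepsilon$ times the resulting bound for all $k\le\alpha p$. For the Multi-Depot Vehicle Routing Problem with unit demands and an unlimited fleet we determine the worst case: for every $k$, the supremum of the ratio over all metric instances and vehicle capacities is exactly 2.

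**Keywords** Multiple depot traveling salesman problem · Depot lifting · Integrality gap · Vehicle routing

## 1 Introduction

In the Multi-Depot Multiple Traveling Salesman Problem (MDMTSP) we are given a set $I$ of $p$ depots and a set $J$ of $q$ clients. We look for a cheapest family of routes that visits each client once, with every route returning to the depot it left. A depot may be used by any number of routes, or by none. If a route may visit at most $Q$ clients, we obtain the Multi-Depot Vehicle Routing Problem (MDVRP) with unit demands and an unlimited fleet.

Benavent and Martínez (2013) studied the MDMTSP polytope. Their main tool is *depot lifting*, which gives new depots the coefficients of an existing one. With it they obtained facets from the facets of the Traveling Salesman Problem (TSP), and from the path elimination constraints of Laporte et al. (1986) and Belenguer et al. (2011). They also introduced the H-comb and T-comb inequalities. Apart from the T-combs, all these inequalities are lifted from one or two depots. Their cutting plane bound was on average within 0.1% of the optimum on Euclidean instances, and they suggested carrying the approach over to the MDVRP. Later inequalities and Branch-and-Cut algorithms for related models are due to Sundar and Rathinam (2016), Bektaş et al. (2017) and Gouveia et al. (2023).

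Much less is known about the worst case. Goemans (1995) compared the strength of the main classes of TSP inequalities. Deppert et al. (2023) showed that the degree and subtour constraints of the metric MDMTSP have integrality gap 2. Zhao et al. (2026) gave a $(1+1/\sqrt2)$-approximation algorithm, analyzed against the integer optimum. Pelleriti and Pokutta (2026) proved that linear formulations of subexponential size cannot approximate the metric TSP within a factor of 1.0088.

None of these results limits what depot lifting can achieve. The set of all inequalities lifted from $k$ depots is not restricted in size, and it gives the exact optimum whenever $p\le k$, in particular for the TSP. One might therefore hope that its integrality gap on metric instances tends to 1 as $k$ grows. The study of polytopes with three, four or more depots would then lead to arbitrarily good bounds. To our knowledge this question has not been settled.

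We show that the answer is negative, even if all T-combs are added and $k$ grows linearly with $p$. For every $\varepsilon>0$ we construct metric MDMTSP instances with $O(p/\varepsilon)$ clients on which a ratio of $16/15-\varepsilon$ remains for all $k\le\alpha p$, where $\alpha>0$ depends only on $\varepsilon$ (Theorem 7). For the metric MDVRP we prove that the ratio never exceeds 2, and that it can tend to 2 when $Q\to\infty$ and $k/p\to0$ (Theorems 1 and 8). Our instances are shortest path metrics, and we claim no lower bound for Euclidean instances.

The MDMTSP construction borrows three ideas. Long paths of clients penalize a wrong parity, as in the classical $4/3$ example for the TSP. The basic piece is a configuration that, in isolation, violates a T-comb with three teeth. The pieces are joined along a locally sparse graph, as in the lower bounds of Arora et al. (2006) and Charikar et al. (2009) for relaxations made of local constraints. Lifted inequalities are not local, however, since they may involve every variable. The new ingredient is a fractional point that does not reveal which edges are traversed an odd number of times, so that these parities can be chosen afresh for each inequality.

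Section 2 defines the relaxations and gives an upper bound on their gap. Section 3 develops a method for building points that satisfy all lifted inequalities. The method is applied to the MDMTSP in Sect. 4 and to the MDVRP in Sect. 5.

## 2 Depot lifting relaxations

Let $V=I\cup J$, and let $E$ be the set of edges on $V$ with at least one end in $J$. An instance is *metric* if its costs $c$ are nonnegative, symmetric and satisfy the triangle inequality. A *route* leaves a depot, visits between 1 and $Q$ clients and returns to the same depot. A *solution* is a family of routes that visits each client exactly once. We assume $Q\ge2$, and the MDMTSP is the case $Q=\infty$.

We identify a solution with the vector $x\in\mathbb R^E$ that counts the traversals of each edge. An inequality is *valid* if all solutions satisfy it, and OPT is the least cost of a solution. For a node set $S$, let $\delta(S)$ be the set of edges with exactly one end in $S$. We write $x(F)=\sum_{f\in F}x_f$. Every solution satisfies

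$$x(\delta(j))=2\qquad\forall j\in J.\tag{1}$$

Given an inequality $ax\ge a_0$, the *column* of depot $i$ is the vector $(a_{ij})_{j\in J}$. The *order* of the inequality is its number of distinct columns. Depot lifting copies columns, so an inequality lifted in any number of steps from at most $k$ depots has order at most $k$. Conversely, a valid inequality remains valid when only one depot for each column is kept, and it is recovered from this restriction by lifting.

Subtour constraints, capacity constraints and all inequalities derived from the TSP have order 1. Bounds on variables, path elimination constraints and H-combs have order at most 2. Any inequality whose left-hand side is a linear combination of $r$ terms $x(\delta(S))$ has order at most $2^r$.

T-combs can have arbitrarily large order. A T-comb consists of a handle $H\subseteq J$ and $t\ge1$ pairwise disjoint teeth $T_1,\dots,T_t\subseteq V$. Each tooth meets $H$ and contains a depot. Some client of $H$ and some depot lie in no tooth. Benavent and Martínez (2013) proved the validity of

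$$x(\delta(H))+\sum_{s=1}^t x(\delta(T_s))\ge 2t+2.\tag{2}$$

Let $R_k$ be the set of points $x\ge0$ that satisfy all valid inequalities of order at most $k$ and all inequalities (2). Define

$$\mathrm{LB}_k=\min\{cx:x\in R_k\}.$$

Then $\mathrm{LB}_1\le\mathrm{LB}_2\le\dots\le\mathrm{LB}_p=\mathrm{OPT}$. The following upper bound uses the classical device of merging the depots and then doubling edges (see Li and Simchi-Levi 1990; Rathinam et al. 2007).

**Theorem 1** *Every metric instance satisfies $\mathrm{OPT}\le\frac{2Q}{Q+1}\mathrm{LB}_1$, where the factor is read as 2 if $Q=\infty$.*

*Proof* Let $c'_{ij}=\min_{i'\in I}c_{i'j}$ for $i\in I$ and $j\in J$, and let $c'=c$ on the other edges. Let $z'$ be the least $c'$-cost of a solution. The inequality $c'x\ge z'$ is valid and has order 1. Since $c\ge c'$, we get $\mathrm{LB}_1\ge z'$.

Take a solution of $c'$-cost $z'$ and one of its routes, with $r\le Q$ clients. The $c'$-cost of the route is the $c$-cost of a walk with $r+1$ edges whose ends are the depots nearest to its first and last clients. Delete the most expensive edge of this walk. Two paths remain, each starting at a depot. Close each path that contains a client by returning to its depot, which at most doubles its cost. Doing this for all routes gives a solution of cost at most $\frac{2Q}{Q+1}z'$. □

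## 3 Points that satisfy all lifted inequalities

### 3.1 Colorings of the depots

A *$k$-coloring* is a map $\chi:I\to\{1,\dots,k\}$. A *$\chi$-solution* is defined like a solution, except that a route may end at any depot of the same color as the one it left.

**Theorem 2** *If, for every $k$-coloring $\chi$, the point $x$ is a convex combination of $\chi$-solutions, then $x$ satisfies every valid inequality of order at most $k$.*

*Proof* Given such an inequality, color the depots by their columns. In a $\chi$-solution, replace the last depot of each route by the first one. This gives a solution and does not change the left-hand side. Hence all $\chi$-solutions satisfy the inequality, and so does $x$. □

### 3.2 Networks and plans

It is convenient to work with walks that may pass through depots. A *network* is a connected simple graph $N$ with node set $I\cup J_0$ and edge lengths $\ell\ge0$. A *$\chi$-plan* is a finite family of walks in $N$, each with at least one edge, such that:

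- the two ends of each walk are depots of the same color;
- every node of $J_0$ occurs exactly once in the whole family;
- each walk has at most $Q$ node occurrences.

The two ends of a closed walk count as two occurrences. The *load* of a plan is the vector that counts the traversals of each edge of $N$.

Given positive integers $m_i$, $i\in I$, the *associated instance* is defined as follows. Its depot set is $I$. Its clients are the nodes of $J_0$ and, for each depot $i$, a set $S_i$ of $4m_i$ new clients located at $i$. Costs are shortest path distances in $N$, so the instance is metric.

**Theorem 3** *Let $y\ge0$ be a vector on the edges of $N$ such that:*

*(a) $y(\delta(S))\ge2$ for every nonempty proper subset $S$ of the nodes of $N$;*

*(b) for every $k$-coloring $\chi$ there is a random $\chi$-plan with expected load $y$ in which each depot $i$ always occurs at most $m_i$ times.*

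*Then the associated instance satisfies $\mathrm{LB}_k\le\ell y$.*

*Proof* Fix $\chi$ and draw a plan as in (b). For each depot $i$, replace its occurrences by distinct clients of $S_i$. Then attach to each walk its original first and last depots. This gives routes with at most $Q$ clients whose ends have the same color.

Let $b_i\le m_i$ be the number of walk ends at $i$. Let $r_i=3m_i-b_i/2$, rounded up or down with equal probability if it is not an integer. Then $2m_i\le r_i\le3m_i$. Between $3m_i$ and $4m_i$ clients of $S_i$ are still unvisited, so we can serve them by exactly $r_i$ routes from $i$ with one or two clients each. We now have a $\chi$-solution, and the expected degree of depot $i$ is $6m_i$. Finally, relabel each $S_i$ by an independent uniformly random permutation.

Let $x$ be the expected vector of this random $\chi$-solution. Put $S_v=\{v\}$ for $v\in J_0$, and $y_{uv}=0$ if $(u,v)$ is not an edge of $N$. By symmetry,

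$$x_{jl}=\frac{y_{uv}}{|S_u|\,|S_v|}\quad(j\in S_u,\ l\in S_v,\ u\ne v),\qquad x_{ij}=\frac32\quad(i\in I,\ j\in S_i).$$

All other edges at depots have value 0. The edges inside a set $S_i$ have a common value, which is determined by (1). Therefore $x$ does not depend on $\chi$. By Theorem 2 it satisfies all valid inequalities of order at most $k$. Moreover $cx\le\ell y$, because the edges within $S_i\cup\{i\}$ have cost zero.

It remains to check (2). We claim that $x(\delta(S))\ge2$ whenever $S\subseteq V$ separates two clients. Suppose first that $S$ separates two clients $j,l$ of the same set $S_i$. Every other node $w$ has $x_{jw}=x_{lw}$, and one of these two edges lies in $\delta(S)$. The edge $(j,l)$ also lies in $\delta(S)$, so $x(\delta(S))\ge x(\delta(j))=2$. If no set $S_i$ is split, then $S\cap J$ determines a nonempty proper node subset of $N$, and the claim follows from (a).

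Each tooth of a T-comb separates two clients of the handle. The handle either separates two clients or equals $J$, and $x(\delta(J))\ge6$. Thus each of the $t+1$ terms in (2) is at least 2, and $x\in R_k$. □

To bound OPT from below, we will replace each edge of a route by a shortest path in $N$. The route then becomes a closed walk of the same cost, which contains a depot and all the clients of $J_0$ that the route visits.

## 4 A lower bound for the MDMTSP

Throughout this section $Q=\infty$.

### 4.1 The network

Let $L\ge2$ be an integer. Let $\Gamma$ be a cubic multigraph without loops, with $n$ nodes and edge set $D$, so that $|D|=3n/2$. The network $N(\Gamma,L)$ has a depot for each $d\in D$, also denoted by $d$, and one more depot $h$. Its clients and edges are the following.

- For each node $v$ of $\Gamma$ there is a *spider*. It has two *centers* $u_v,u'_v$, joined by an edge of length 0. For each of the three edges $d$ at $v$ it has a client $w_{vd}$, joined to $u_v$, to $u'_v$ and to the depot $d$ by edges of length 1.
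- For each $d\in D$ there is a *chain*, which is a path from $d$ to $h$ with $L$ edges of length $1/L$. Its $L-1$ inner nodes are clients.
- For each $d\in D$ there is a *spoke*, which is an edge $(d,h)$ of length 1.

Let $y$ be $1/2$ on the edges incident with centers, $1/L$ on the spokes, and 1 on all other edges. Then

$$\ell y=6n+\frac{3n}{2}\Big(1+\frac1L\Big)=\frac{(15L+3)\,n}{2L}.\tag{3}$$

Informally, a spider can be served at cost 6 only if two of its three arms are traversed once. A depot $d$ avoids an extra cost only if at most one of its two arms is traversed once. Counting shows that these requirements cannot be met everywhere, but we will see that they can almost be met on any small set of depots.

### 4.2 Integer solutions

**Theorem 4** *Every instance associated with $N(\Gamma,L)$ satisfies $\mathrm{OPT}\ge(8-3/L)\,n$.*

*Proof* Identify the two centers of each spider and merge the resulting parallel edges. This changes no distance. Each spider now consists of three *arms* $(u_v,w_{vd},d)$ with two unit edges each. Expand a solution into closed walks, and let $z$ count the traversals of each edge. The cost is $\ell z$, every node has even degree in $z$, and every client is connected to a depot in the support of $z$.

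The two edges of an arm have multiplicities of the same parity, with sum at least 2. Call the arm *odd* if these multiplicities are odd. Let $t_v$ be the number of odd arms of spider $v$. Parity at the center gives $t_v\in\{0,2\}$. The spider always costs at least 6. If $t_v=0$, the center is connected to a depot along an arm whose two multiplicities are positive and even. That arm costs at least 4, so the spider costs at least 8. In both cases,

$$\text{spider } v\text{ costs at least }8-t_v.\tag{4}$$

Let $t_d\in\{0,1,2\}$ be the number of odd arms ending at $d\in D$. All edges of the chain at $d$ have multiplicities of the same parity. At most one of them is zero, since the clients between two unused edges could not reach a depot. Hence the chain costs at least 1 if its multiplicities are odd, and at least $2-2/L\ge1$ if they are even. If they are odd and $t_d=2$, parity at $d$ forces the spoke to be used, and the chain and spoke cost at least 2 together. In all cases,

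$$\text{the chain and spoke at } d\text{ cost at least }t_d-2/L.\tag{5}$$

Both $\sum_v t_v$ and $\sum_d t_d$ count the odd arms. Adding (4) and (5) over all $v$ and $d$ gives $\ell z\ge8n-3n/L$. □

### 4.3 The fractional point

We call $\Gamma$ *$(k,L)$-sparse* if every set $F$ of at most $kL$ edges is incident with at least $(1-1/L)|F|$ nodes. For example, every cubic graph of girth greater than $kL$ has this property.

**Theorem 5** *Let $\Gamma$ be $(k,L)$-sparse. The instance associated with $N(\Gamma,L)$, with $m_d=7$ for $d\in D$ and $m_h=6n$, satisfies $\mathrm{LB}_k\le(15L+3)\,n/(2L)$.*

*Proof* By (3), it suffices to verify the conditions of Theorem 3.

A cut that separates $u_v$ from $u'_v$ contains the edge between them and one edge from a center to each of the three clients $w_{vd}$. Its weight is therefore at least 2. For the other cuts, identify the two centers of each spider, merge parallel edges by adding their weights, and delete the spokes. The resulting graph is connected and all its weights are 1. Each edge lies on a cycle formed by two arms of a spider and two chains. This proves (a).

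To prove (b), fix a $k$-coloring $\chi$ and partition $D$ into color classes. A class is *small* if it has fewer than $L$ depots, and *large* otherwise. Let $U$ be the union of the small classes, so that $|U|\le kL$. We build the plan in three steps.

*Step 1: choosing one arm of each spider.* We construct a random injective map $\mu$ that assigns to each node of $\Gamma$ an incident edge, in such a way that

$$\Pr[d\notin\operatorname{im}\mu]\le1/L\qquad\forall d\in U.\tag{6}$$

Let $B$ be the bipartite incidence graph between the nodes and the edges of $\Gamma$. Take $L-1$ copies of each $d\in U$ and $L$ copies of each node, with adjacencies as in $B$. By sparsity and Hall's theorem, there is a matching that covers all the copies of the elements of $U$. Merging the copies gives a bipartite multigraph in which each $d\in U$ has degree $L-1$ and each node of $\Gamma$ has degree at most $L$. By König's edge coloring theorem, it splits into $L$ matchings of $B$. Choose one of them uniformly at random. It covers each $d\in U$ with probability $1-1/L$.

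In $B$, the nodes of $\Gamma$ have degree 3 and the elements of $D$ have degree 2. By Hall's theorem, a maximum matching of $B$ covers all nodes of $\Gamma$. Enlarge the chosen matching to a maximum one along augmenting paths. No covered vertex becomes uncovered, so the result defines a map $\mu$ satisfying (6).

*Step 2: visiting the spiders.* Consider a node $v$. Let $d=\mu(v)$, and let $d',d''$ be its other two edges. Write $w,w',w''$ for the corresponding clients, and name the centers $u,u'$ in a uniformly random order. With probability $1/2$ each, use either

$$(d',w',u,u',w'',d'')\ \text{ together with the closed walk }\ (d,w,d),$$

or

$$(d',w',u,w,u',w'',d'').$$

Each of the edges $(w,d)$, $(w',d')$, $(w'',d'')$ has expected load 1, and each edge at a center has expected load $1/2$. Thus the expected load on the spider equals $y$ *whatever the value of $\mu(v)$*.

Call the path from $d'$ to $d''$ the *crossing* of $v$. Since $\mu$ is injective, a depot in $\operatorname{im}\mu$ is an end of exactly one crossing. Every other depot of $D$ is an end of exactly two, and we call such a depot *loose*. Concatenate the crossings at the loose depots. We obtain closed walks, which we start at any of their depots, and open walks, whose ends are precisely the depots of $\operatorname{im}\mu$. Extend each open walk along the chains at its two ends, so that it starts and ends at $h$. All clients of the network now occur exactly once, except those on the chains of loose depots, which do not occur yet.

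*Step 3: visiting the remaining chains.* In each small class, select the spokes of all loose depots. In each large class with an odd number of loose depots, select the spoke of one depot chosen uniformly from the whole class. In every class, the number of remaining chains plus the number of selected spokes is now even. Pair these chains and spokes within the class, and join the two members of each pair at $h$. Each resulting walk has ends of the same color, so we have a $\chi$-plan.

Let $\rho_d$ be the probability that the spoke at $d$ is selected. We have $\rho_d\le1/L$, by (6) if $d\in U$ and by the size of its class otherwise. Add the walk $(d,h,d)$ with probability $(1/L-\rho_d)/2$. The expected load is now exactly $y$.

At a depot $d\in D$, the load is at most 3 on its two spider edges together, 1 on its chain and at most 3 on its spoke. Hence $d$ occurs at most 7 times, and $h$ occurs at most $4|D|=6n$ times. This proves (b). □

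### 4.4 A linear number of depots

Graphs of large girth suffice for each fixed $k$. To let $k$ grow linearly we use the standard local sparsity of random graphs, with a proof included for completeness.

**Theorem 6** *For every integer $L\ge2$ there is $\beta>0$ such that, for all sufficiently large even $n$, some cubic multigraph without loops on $n$ nodes is $(k,L)$-sparse for all $k\le\beta n/L$.*

*Proof* Let $K=4e(4e^2)^L$ and $\beta=1/(4K)$. Let $\Gamma$ be the union of three independent uniformly random perfect matchings between two sets of $n/2$ nodes. It suffices to show that, with positive probability, every set of $s\le2\beta n$ nodes spans at most $(1+1/L)s$ edges. Indeed, a set $F$ of at most $\beta n$ edges is incident with some number $s\le 2\beta n$ of nodes, and then $s\ge|F|/(1+1/L)\ge(1-1/L)|F|$.

Fix $1\le s\le2\beta n$ and put $r=s+\lfloor s/L\rfloor+1$. Then $r\le2s\le n/4$ and $s\le L(r-s)$. In a given set of $s$ nodes, there are at most $s^2$ ways to choose a pair of nodes on opposite sides together with one of the three matchings. Any $r$ given choices all occur with probability at most $(n/2-r)^{-r}\le(4/n)^r$. So the probability that some $s$ nodes span at least $r$ edges is at most

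$$\binom ns\binom{s^2}{r}\Big(\frac4n\Big)^r\le\Big(\frac{en}{s}\Big)^s\Big(\frac{4es}{n}\Big)^r=(4e^2)^s\Big(\frac{4es}{n}\Big)^{r-s}\le\Big(\frac{Ks}{n}\Big)^{r-s}.$$

Since $Ks/n\le1/2$, this is at most $(Ks/n)\,2^{-\lfloor s/L\rfloor}$. For fixed $L$, the sum over $s$ is $O(1/n)$. □

**Theorem 7** *For every $\varepsilon\in(0,1)$ there is $\alpha>0$ with the following property. For every sufficiently large $p\equiv1\pmod3$, there is a metric MDMTSP instance with $p$ depots and $O(p/\varepsilon)$ clients such that*

$$\mathrm{OPT}>\Big(\frac{16}{15}-\varepsilon\Big)\mathrm{LB}_k\qquad\text{for all }k\le\alpha p.$$

*Proof* Let $L=\lceil1/\varepsilon\rceil$ and $n=2(p-1)/3$. Take $\beta$ and $\Gamma$ from Theorem 6, and put $\alpha=\beta/(2L)$. The instance of Theorem 5 has $p$ depots, and its number of clients is

$$5n+\frac{3n}{2}(L-1)+28\cdot\frac{3n}{2}+24n\le(L+47)\,p.$$

Since $p\le2n$, the graph $\Gamma$ is $(k,L)$-sparse for all $k\le\alpha p$. By Theorems 1 and 4, $\mathrm{LB}_k>0$. Theorems 4 and 5 now give

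$$\frac{\mathrm{OPT}}{\mathrm{LB}_k}\ge\frac{16L-6}{15L+3}>\frac{16}{15}-\frac1L.\qquad\square$$

The zero distances in these instances are not essential. Adding $\eta>0$ to every edge cost preserves the triangle inequality, does not decrease OPT and, by (1), increases $\mathrm{LB}_k$ by at most $2q\eta$. Theorem 7 therefore also holds with strictly positive costs.

## 5 The capacitated case

With a finite capacity, a route that serves only a few chains gains nothing from going around a cycle. This allows a simpler construction that asymptotically matches Theorem 1. In this section validity refers to capacity $Q$, so $R_k$ incorporates every inequality lifted from a capacitated polytope with at most $k$ depots.

**Theorem 8** *For every $k\ge1$, every odd $Q\ge5$ and every odd $p\ge3$, there is a metric MDVRP instance with $p$ depots, unit demands, an unlimited fleet and capacity $Q$ such that*

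$$\frac{\mathrm{OPT}}{\mathrm{LB}_k}\ge\frac{2\,(1-3/Q)}{1+8k/(p-1)}.$$

*Consequently, for every $k$, the supremum of $\mathrm{OPT}/\mathrm{LB}_k$ over all capacities and all metric instances of positive optimal cost is exactly 2.*

*Proof* Write $Q=2L+1$ and $p=2m+1$. The depots are the nodes of the complete bipartite graph $K_{m,m}$ and one more node $h$. Replace each edge of $K_{m,m}$ by a chain with $L$ edges of length $1/L$ and $L-1$ inner clients. Join $h$ to every other depot by a spoke of length 2. Let $y$ be 1 on the chain edges and $k$ on the spokes, so that $\ell y=m^2+4km$. The network is connected and each edge lies on a cycle, so condition (a) of Theorem 3 holds.

Fix a $k$-coloring $\chi$. As long as the unused edges of $K_{m,m}$ contain a path with two edges whose ends have the same color, add the corresponding walk along two chains to the plan and mark both edges as used. Such a walk has $2L+1=Q$ node occurrences. When the process stops, the unused edges at any node lead to nodes of distinct colors, so there are at most $k$ of them.

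For each unused edge $(a,b)$, add the walk that goes from $h$ to $a$, follows the chain to $b$ and returns to $h$. It has $L+3\le Q$ node occurrences. The spoke at a depot $a$ now has some load $\rho_a\le k$. Add $(k-\rho_a)/2$ walks $(a,h,a)$, rounding this number up or down with equal probability if necessary. We obtain a random $\chi$-plan with expected load $y$. Condition (b) holds for sufficiently large $m_i$, so the associated instance satisfies

$$\mathrm{LB}_k\le m^2+4km.\tag{7}$$

Now consider a route that visits $j\le Q$ chain clients, and expand it into a closed walk in the network. Every cycle of the network contains at least four chains or two spokes. So if the edges of the walk contain a cycle, its length is at least $4\ge4j/Q$. Otherwise they form a tree that contains a depot and $j$ clients. This tree has at least $j$ edges, each traversed at least twice, and the length is at least $2j/L\ge4j/Q$. There are $(L-1)m^2$ chain clients in all, so

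$$\mathrm{OPT}\ge\frac{4(L-1)m^2}{Q}=2\Big(1-\frac3Q\Big)m^2.\tag{8}$$

Dividing (8) by (7) gives the stated ratio. It tends to 2 as $Q$ and $p$ grow, and Theorem 1 gives the matching upper bound. □

## 6 Conclusions

We have bounded the strength of all inequalities that can be obtained by depot lifting from few depots, whether or not they are currently known. For the metric MDMTSP, a family of inequalities in the edge variables that is added to the T-combs can guarantee a fixed ratio below $16/15$ only if it distinguishes $\Omega(p)$ depots. For the metric MDVRP with unit demands and an unlimited fleet, lifting from any fixed number of depots has the same worst-case ratio, over all capacities, as lifting from a single depot.

We have not determined the exact worst-case ratio for the MDMTSP. For each fixed $k$ our results place it between $16/15$ and 2. Our instances also leave open whether the ratio tends to 1 as $k$ grows when the costs are Euclidean distances in the plane.
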